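\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\AR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Data-Dependent Stability of Adversarial Training\\ from One Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-average stability yields generalization bounds that depend on the data distribution. Wang, Liu, and Gao obtained such bounds for adversarial training by stochastic gradient descent. Their proofs use an optimization analysis of gradient norms and, for non-convex losses, a Taylor expansion and a Bernstein-type inequality. In this paper, we derive their convex, non-convex, and multiple-pass theorems, with the stated constants, from one pathwise recursion and without these tools. For convex losses, a difference of two gradients is bounded directly by the variance, which also removes the second term of their bound. For non-convex losses, their step sizes allow a perturbation to be amplified by a factor of at most $e^{1/4}$. Their curvature-dependent bound then follows by taking a geometric mean, with no assumption on the Hessian.
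\end{abstract}

\section{Introduction}
Small perturbations of an input can change the prediction of a neural network \citep{szegedy2014}. Adversarial training \citep{madry2018} counters them by minimizing a worst-case loss, but the robustness gained on the training set often transfers poorly to new data \citep{rice2020}. Algorithmic stability is one way to bound this gap.

For standard training, \citet{hardt2016} bounded the uniform stability of stochastic gradient descent (SGD), and \citet{kuzborskij2018} gave data-dependent versions of their bounds. For adversarial training, \citet{xiao2022} treated uniform stability under an approximate gradient Lipschitz condition. \citet{wang2024} combined the two approaches. Their main results are on-average stability bounds for convex losses (their Theorem~9) and non-convex losses (their Theorem~12), with a variant for multiple passes (their Theorem~13).

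The proofs of \citet{wang2024} are the only ones we know for these results, and they have several stages. A descent analysis of the population risk first bounds the gradient norms along the trajectory. In the non-convex case, these norms control how far the Hessian drifts from its initial value, a Taylor expansion turns the Hessians into random expansion factors, and a Bernstein-type inequality bounds the expected product of the factors.

In this paper, we prove all three theorems without these stages and without substitutes for them. Two observations make this possible.
\begin{itemize}
\item Replacing an example perturbs SGD by a \emph{difference} of two stochastic gradients at the same point. The population gradient cancels, so the variance bounds the perturbation and no descent analysis is needed.
\item The non-convex theorem assumes step sizes $c/t$ with $c\beta\ln T\le 1/4$, where $\beta$ is the gradient Lipschitz constant and $T$ is the number of steps. This hypothesis was imposed in order to apply the Bernstein-type inequality. However, it already bounds the \emph{worst-case} amplification $T^{c\beta}$ by $e^{1/4}$, and the prefactor in the theorem absorbs this constant.
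\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} states the results and compares them with the original statements. Appendix~\ref{app:proofs} contains the complete proofs, which rely on no cited result.

\section{Related Works}
\textbf{Robust Generalization.}
\citet{xing2021} studied the stability of adversarial training by viewing its loss as non-smooth. \citet{xiao2022} measured the failure of smoothness by a parameter $\eta$ proportional to the adversarial budget. Our convex case uses their approximate non-expansiveness of a gradient step, which we prove again as Lemma~\ref{lem:convex}.

\medskip\noindent\textbf{Algorithmic Stability.}
The link between stability and generalization was developed by \citet{bousquet2002} and \citet{shalev2010}. Tracking the distance between two SGD runs after a burn-in period is the method of \citet{hardt2016}. Charging the burn-in to the expected risk of the output is due to \citet{kuzborskij2018}. \citet{lei2020} averaged the distance over the replaced index, and \citet{nikolakakis2023} bounded this average pathwise by counting the replaced indices that a step can meet. The last argument is the closest to ours. It concerns smooth losses and gives distribution-free bounds. Our Lemma~\ref{lem:main} combines the same counting with the burn-in, allows $\eta>0$, and keeps the gradient difference.

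\medskip\noindent\textbf{Gradient Variance and Curvature.}
The descent and Hessian arguments of \citet{wang2024} originate in \citet{kuzborskij2018}. The refinement by \citet{zhang2021} also builds on that Hessian argument. \citet{zhou2018} obtained variance-dependent bounds by estimating gradient norms along the optimization path. The idea of using gradient differences in place of gradient norms appears in bounds for Langevin-type algorithms \citep{negrea2019,banerjee2022}, and the gradient variance enters the information-theoretic bounds of \citet{neu2021} for SGD.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of \citet{wang2024} and mostly keep their notation.

\subsection{Robust Generalization Gap}
Let $S=(z_1,\dots,z_n)\sim\Dd^n$ be a training set and $l(\theta,z)\ge0$ a loss with parameter $\theta\in\mathbb{R}^N$. The \emph{adversarial loss} is
\[
h(\theta,z)=\max_{z'\in\mathcal{B}_\epsilon(z)}l(\theta,z'),
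\]
where $\mathcal{B}_\epsilon(z)$ is the set of perturbations of $z$ within the budget $\epsilon$. Its population and empirical risks are $\AR_\Dd(\theta)=\E_{z\sim\Dd}[h(\theta,z)]$ and $\AR_S(\theta)=\frac1n\sum_i h(\theta,z_i)$. The \emph{robust generalization gap} of an algorithm $\A$ is $\AR_\Dd(\A(S))-\AR_S(\A(S))$.

\subsection{On-Average Stability}
Let $z\sim\Dd$ be a fresh example, and let $S^{i,z}$ be $S$ with $z$ in place of $z_i$.

\begin{definition}[On-Average Stability]
We call $\A$ \emph{$\varepsilon$-on-average stable} when $\Gamma\le\varepsilon$, where
\begin{equation}\label{eq:gamma}
\Gamma=\sup_{i\in[n]}\E_{S,z,\A}\big[h(\A(S),z)-h(\A(S^{i,z}),z)\big].
\end{equation}
\end{definition}

The expected robust generalization gap of an $\varepsilon$-on-average stable algorithm is at most $\varepsilon$ \citep[Theorem~2]{kuzborskij2018}. We therefore state all results as bounds on $\Gamma$.

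\section{Theoretical Results}\label{sec:results}
We first state one general inequality and then specialize it to convex and non-convex losses.

\subsection{Lipschitz Conditions}
Norms are Euclidean and gradients are taken in $\theta$. The following assumption is common to the three theorems of \citet{wang2024} and is in force throughout.

\begin{theorem}[\textbf{not a result}]\end{theorem}
\end{document}
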